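# How many signals does in-network resource allocation need? A quadratic cut condition for undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N$ agents with private convex costs must meet $p$ weighted demand equations, and each agent needs only its own allocation. We determine, up to a factor polylogarithmic in $N$, how many real signals the links must carry on every connected undirected network. We assume that $N\ge 2p$ and that the weights and demands are known when the algorithm is designed. The answer is an index $\sigma$, defined by an inequality that is quadratic in the cut sizes. For every weight matrix of full row rank, we give a globally convergent continuous-time algorithm with $O(\sigma\log^3N)$ signals per unit of link capacity, for convex costs with locally Lipschitz gradients whenever a minimizer exists. For almost every weight matrix, every continuously differentiable time-invariant algorithm that tracks small cost changes uniformly needs at least $\sigma/4$. For worst-case weights, differentiable protocols with any fixed schedule need total traffic of order at least $\sigma/\log N$, even for constant relative accuracy. On planar grids with both sides at least $\sqrt p$, the optimal number of signals for time-invariant algorithms is $\Theta(\sqrt p)$, compared with the $p$ used by consensus-based algorithms.

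**Keywords:** Distributed optimal resource allocation; Communication lower bounds; Continuous-time algorithms; Graph cuts

## 1. Introduction

Consider a network of $N$ agents in which agent $i$ has a private convex cost $f^i:\mathbb R\to\mathbb R$ and seeks the $i$th component of

$$
x^\star\in\arg\min_{x\in\mathbb R^N}\sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \Omega x=b. \tag{1}
$$

The matrix $\Omega=[\omega^i_j]\in\mathbb R^{p\times N}$ holds the weights of $p$ demand equations. Kia [1] pointed out that a copy of the whole decision vector at each agent is unnecessary, and solved (1) with $3p+1$ states per agent and $p$ signals per link. In that algorithm each agent still estimates all $p$ Lagrange multipliers, although its decision depends on just one linear combination of them. We ask whether this copy is also unnecessary, and what the true requirement is on a given network.

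*Literature review:* Later algorithms for coupled constraints on general networks also exchange vectors of dimension at least $p$ [2,3]. This includes the method of [4], which is optimal in the number of communication rounds. Smaller messages are possible when $\Omega$ is sparse [5], or when a vector is sent piece by piece over time [6]. Low-rank links [7] and bandwidth limits [8,9] have been studied for tasks in which the agents need a common vector. The classical lower bound on real-valued communication is a rank bound across one cut [10].

Splitting a matrix by both rows and columns is a standard way to reduce communication when the processors are connected to suit the splitting [11–13]. The closest precedent for our index is the work of Hu, Koutris and Blanas [14]. There, sums of squared bandwidths govern the cost of enumerating a Cartesian product on a tree network, a task in which each pair of data items must meet at some node. An algorithm for (1) has no such obligation and may combine signals arbitrarily.

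Our construction combines the recursive orderings of cache-oblivious algorithms [15], Räcke's graph decomposition [16], and the multiplier filter of [1]. Our lower bounds use dimension counting, as in Valiant's work on matrix rigidity [17], and Warren's counting of sign patterns [18].

*Statement of contributions:* For $N\ge2p$, we characterize the communication needed for (1) on every connected undirected network, up to polylogarithmic factors (Theorem 3.1). The lower bounds cover differentiable nonlinear algorithms with any finite memory, and one of them allows time multiplexing. Two consequences stand out.

- On a planar grid with both sides at least $\sqrt p$, it suffices to use $3\lceil\sqrt p\rceil$ signals per link and $12\lceil\sqrt p\rceil$ states per agent, even for dense $\Omega$.
- The single-cut rank bound can be far from sufficient. On bounded-degree expanders it permits a constant number of signals per link, but order $\sqrt p$ is necessary.

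The saving has a price. In [1] an agent needs only its own weights, whereas here the entries of $\Omega$ and $b$ are handed to designated agents before execution. The cost functions are never handed over.

## 2. Preliminaries

This section fixes notation and states two published results that we use.

### 2.1. Notations

Logarithms are to base 2. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $X_{O,I}$ for the submatrix of $X$ with rows $O$ and columns $I$. For numbers $\phi_i$ indexed by agents, $\phi(S)=\sum_{i\in S}\phi_i$. A matrix is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic.

### 2.2. Graph theory

The network $\mathcal G$ is a connected undirected graph on $\mathcal V=\{1,\dots,N\}$. Each link has a positive integer capacity $a_{ij}=a_{ji}$, and $a_{ij}=0$ for non-links. The cut size of $S\subseteq\mathcal V$ is

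$$c(S)=\sum_{i\in S,\ j\notin S}a_{ij}.$$

A set *splits* another set if it contains some, but not all, of its elements. A collection of sets is *laminar* if any two members are nested or disjoint.

**Lemma 2.1** (Räcke [16]). *There are a laminar collection $\mathcal L_0$ of subsets of $\mathcal V$, containing all singletons, and a number $\alpha=O(\log^3N)$ with the following property. Suppose that flows are requested between pairs of nodes, and that the total request split by each $S\in\mathcal L_0$ is at most $\lambda c(S)$. Then all requests can be routed simultaneously, as fractional flows, with load at most $\alpha\lambda a_{ij}$ on each link.*

### 2.3. Sign patterns

**Lemma 2.2** ([18]; see [19, Theorem 6.2.1]). *Given $L$ real polynomials of degree at most $\delta$ in $n$ variables, with $L\ge n\ge2$, their vector of signs in $\{-,0,+\}^L$ takes at most $(50\delta L/n)^n$ values.*

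## 3. Problem statement

**Assumption 1.** We have $1\le p\le N/2$, and $\Omega$ has full row rank. Each $f^i$ is convex and differentiable with locally Lipschitz gradient, and (1) has a minimizer.

An algorithm may depend in any way on $\mathcal G$, $\Omega$ and $b$, but only agent $i$ has access to $f^i$. For the lower bounds we require correctness only on the test costs $f^i(x)=\frac12x^2-\theta^ix$, where $\theta^i$ is private. For these costs,

$$
x^\star(\theta)=x^\star(0)+P\theta,\qquad P=\mathbf I-\Omega^\top(\Omega\Omega^\top)^{-1}\Omega. \tag{2}
$$

We consider two models. In both, the width $w$ is a positive integer.

**Definition 3.1** (Solver). In a *solver of width $w$*, each agent has a finite-dimensional state, and agent $i$ sends at most $wa_{ij}$ real signals to agent $j$. Its state derivative, its output $x^i$ and its outgoing signals are time-invariant $C^1$ functions of its state, its $\theta^i$ and its incoming signals. There are no algebraic loops: the signals can be ordered so that each depends instantaneously only on earlier ones.

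We require an equilibrium for $\theta=0$ and a bounded function $\rho$ with $\rho(t)\to0$ such that, for all sufficiently small constant $\theta$, the trajectory from that equilibrium satisfies

$$
\|x(t)-x^\star(\theta)\|\le\rho(t)\|\theta\|,\qquad t\ge0. \tag{3}
$$

This definition allows special initializations and conserved quantities. In particular, the algorithm of [1] is affine and convergent on the test costs, so it is a solver of width $p$.

**Definition 3.2** (Protocol). A *protocol of width $w$* is a fixed finite sequence of transmissions of real numbers, with at most $wa_{ij}$ transmissions in total from $i$ to $j$. Each number an agent sends, and its final output $x^i$, is a $C^1$ function of its $\theta^i$ and of the numbers it has already received. The protocol has *error $\varepsilon$* if $\|x-x^\star(\theta)\|\le\varepsilon\|\theta\|$ for all sufficiently small $\theta$.

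A *family* is a nonempty collection $\mathcal F=\{S_k\}$ of disjoint nonempty subsets of $\mathcal V$, each of size at most $N/2$. We write $U$ for its union, which may be all of $\mathcal V$, and set

$$
Q_w(\mathcal F)=p\,w\,c(U)+\sum_k w\,c(S_k)\big(|S_k|+w\,c(S_k)\big). \tag{4}
$$

**Definition 3.3** (Quadratic cut index). The index $\sigma=\sigma(\mathcal G,p)$ is the least positive integer such that

$$
Q_\sigma(\mathcal F)\ge p|U|\quad\text{for every family }\mathcal F. \tag{5}
$$

Since $c(S_k)\ge1$, we have $\sigma\le p$. Also, $Q_{\lambda w}\ge\lambda Q_w$ for $\lambda\ge1$. Informally, the agents in $U$ own $p|U|$ weights. The first term of (4) counts the weights that can be handled outside $U$, and the $k$th summand counts those that can be handled inside $S_k$.

**Theorem 3.1** (Communication needed for resource allocation). *Let $\mathcal G$ be connected and undirected, and let Assumption 1 hold.*

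*(a) For every $\Omega$ and $b$ there is a solver of width $O(\sigma\log^3N)$ which, for all costs in Assumption 1 and all initial states, converges to a minimizer of (1). There is also a protocol of the same width with error zero.*

*(b) If $\Omega$ is generic, every solver has width at least $\sigma/4$.*

*(c) For $b=0$ and some $\Omega$, every protocol with error $1/12$ has width at least $\sigma/(61\log N)$.*

Part (a) follows from Theorems 4.1 and 4.2 below, part (b) from Theorem 4.3, and part (c) from Theorem 4.4.

## 4. A distributed continuous-time algorithm with near-optimal communication

We first give an algorithm that works for any placement of the weights in the network. We then construct a good placement and prove the lower bounds.

### 4.1. The algorithm

A *layout* consists of:

- a *holder* $\pi(j,k)\in\mathcal V$ for each weight $\omega_j^k$;
- for each agent $k$, a tree $\mathcal T_k\subseteq\mathcal G$, rooted at $k$, that contains all holders of column $k$;
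- for each demand $j$, a rooted tree $\mathcal R_j\subseteq\mathcal G$ that contains all holders of row $j$.

The layout has *width $w$* if each link $\{i,j\}$ lies in at most $wa_{ij}$ of these trees.

Give each $i\in\mathcal T_k$ a variable $x_k^i$, and identify $x_k^k$ with $x^k$. Give each non-root $i\in\mathcal R_j$ a variable $v_j^i$. At the root of $\mathcal R_j$, let $v_j^i$ denote the constant $b_j$. Agent $i$ owns the equations

$$
x_k^i=x_k^{\,\mathrm{parent}(i)}\qquad(i\in\mathcal T_k,\ i\ne k), \tag{6a}
$$

$$
\sum_{k:\ \pi(j,k)=i}\omega_j^kx_k^i+\sum_{l\text{ child of }i\text{ in }\mathcal R_j}v_j^l=v_j^i\qquad(i\in\mathcal R_j). \tag{6b}
$$

Collect the variables in $z$, write (6) as $Hz=d$, and put $F(z)=\sum_kf^k(x_k^k)$. The owner of each equation keeps the corresponding components of two vectors $y$ and $\mu$. The algorithm is

$$
\dot z=-\nabla F(z)-H^\top y,\qquad
\dot y=Hz-d-(y-\mu),\qquad
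\dot\mu=y-\mu. \tag{7}
$$

**Theorem 4.1** (Convergence on a layout). *Let Assumption 1 hold, and fix a layout of width $w$. Algorithm (7) is a solver of width $w$, and an agent has at most three states for each tree that contains it. From any initial state, $x(t)$ converges to a minimizer $x^\star$ of (1). The convergence is exponential if each $f^i$ is $C^2$ near $x_i^\star$ with positive second derivative. The layout also supports a protocol of width $w$ with error zero.*

**Proof.** Each tree edge accounts for one entry of $H$ that couples a variable at one endpoint to an equation at the other. All other nonzero entries are internal to an agent. Hence (7) uses one signal in each direction per tree edge. For each tree, an agent owns at most one variable and one equation, which gives the state count.

Every solution of (6) satisfies $\Omega x=b$, and every such $x$ extends uniquely to a solution of (6). Thus minimizing $F$ subject to $Hz=d$ is equivalent to (1), and $\dim\ker H=N-p$. There are exactly $N-p$ more variables than equations, so $H$ has full row rank.

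The equilibria of (7) are the points $(z^\star,y^\star,y^\star)$ for which $(z^\star,y^\star)$ is a Karush–Kuhn–Tucker pair of this problem. Fix one, and let $V$ be half the squared distance to it. Then

$$
\dot V=-\sum_i(x^i-x_i^\star)\big(\nabla f^i(x^i)-\nabla f^i(x_i^\star)\big)-\|y-\mu\|^2\le0,
$$

so trajectories are bounded. Along a bounded trajectory with $\dot V\equiv0$, every summand vanishes, which gives $\nabla F(z)\equiv\nabla F(z^\star)$. Also $y\equiv\mu$, so both are constant. Then $\dot z$ is constant, and it is zero by boundedness. By LaSalle's principle, every limit point of any trajectory is an equilibrium. Centering $V$ at such a limit point shows that the whole trajectory converges to it.

For strictly convex quadratic costs, (7) is affine. Its equilibrium is unique, since $z^\star$ is unique and $H$ has full row rank. All trajectories converge to it, so the system matrix is Hurwitz. This proves (3). Under the second-derivative hypothesis, the linearization of (7) at the limit has this same form, which gives exponential convergence.

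For the protocol, multiply $\Omega$ and $b$ by $(\Omega\Omega^\top)^{-1/2}$ at design time. Then $x^\star(\theta)=\theta-\Omega^\top(\Omega\theta-b)$. Send $\theta^k$ down $\mathcal T_k$. Accumulate $(\Omega\theta-b)_j$ at the root of $\mathcal R_j$ and send it back down. Finally, accumulate the $k$th component of $\Omega^\top(\Omega\theta-b)$ up $\mathcal T_k$. Each tree edge is used once in each direction. □

**Remark 4.1** (Discrete-time methods). The protocol computes the exact projection of $\theta$ onto $\{x:\Omega x=b\}$. Centralized projected gradient methods with prescribed step sizes, including accelerated ones, can therefore be run exactly. Each iteration sends at most $wa_{ij}$ numbers from $i$ to $j$.

### 4.2. Construction of a layout

In the collection $\mathcal L_0$ of Lemma 2.1, replace each set of size greater than $N/2$ by its complement, and discard the empty set. The replaced sets form a chain, and any other member lies inside or is disjoint from each of them. The resulting collection $\mathcal L$ is therefore laminar, and it contains all singletons. Write $\hat c=\sigma c$.

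We first decide how many weights each agent holds.

**Lemma 4.1** (Loads). *There are nonnegative integers $\phi_i$ with $\phi(\mathcal V)=pN$ such that, for all $S\in\mathcal L$,*

$$
\big|\phi(S)-p|S|\big|\le3p\,\hat c(S),\qquad \min\{\sqrt{\phi(S)},\,p\}\le2\hat c(S). \tag{8}
$$

**Proof.** Call $S\in\mathcal L$ *light* if $\hat c(S)\le p/2$, and *heavy* otherwise. For a family of light sets, (5) gives

$$
p|U|\le2p\,\hat c(U)+2\sum_k\hat c(S_k)^2. \tag{9}
$$

In particular, $|S|\le3\hat c(S)$ for every light $S$.

For $S\in\mathcal L\cup\{\mathcal V\}$, define

$$
\ell(S)=p\big(|S|-3\hat c(S)\big),\qquad
u(S)=\begin{cases}3\hat c(S)^2,&S\text{ light},\\ p\big(|S|+3\hat c(S)\big),&S\text{ heavy or }S=\mathcal V.\end{cases}
$$

The constraints $\ell(S)\le\phi(S)\le u(S)$ imply (8) and $\phi(\mathcal V)=pN$. It remains to show that they are feasible.

The *children* of a non-singleton $S$ are its maximal proper subsets in $\mathcal L$. They partition $S$. With sums taken over children, define

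$$
\phi^-(S)=\max\Big\{\ell(S),\sum_T\phi^-(T)\Big\},\qquad
\phi^+(S)=\min\Big\{u(S),\sum_T\phi^+(T)\Big\}.
$$

For singletons, put $\phi^-=\max\{\ell,0\}$ and $\phi^+=u$. If $\phi^-\le\phi^+$ throughout, then by induction every integer in $[\phi^-(S),\phi^+(S)]$ is the total of some loads on $S$ that obey all constraints within $S$. To prove $\phi^-\le\phi^+$ by induction, it suffices to check two inequalities.

The first is $\phi^-(S)\le u(S)$. We always have $\phi^-(S)\le p|S|$, which settles heavy sets and $\mathcal V$. If $S$ is light, every $T\in\mathcal L$ contained in $S$ satisfies $|T|\le3\hat c(T)$. This was shown above for light $T$, and for heavy $T$ it follows from $|T|\le|S|\le3\hat c(S)\le3\hat c(T)$. Hence $\phi^-(S)=0$.

The second is $\ell(S)\le\sum_T\phi^+(T)$ for non-singleton $S$. Unwinding the recursion, the right side is the sum of $u$ over some partition of $S$ into members of $\mathcal L$. Let $S_k$ be its light parts, $U$ their union, and $T_l$ its heavy parts. Then $\hat c(U)\le\hat c(S)+\sum_l\hat c(T_l)$. By (9), which is trivial when $U$ is empty,

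$$
p|S|=p|U|+p\sum_l|T_l|\le3p\,\hat c(S)+\sum_ku(S_k)+\sum_lu(T_l).
$$

This is the required inequality. □

We next decide which weights each agent holds. A *line* of an array is a row or a column.

**Lemma 4.2** (Ordering). *The cells of a $p\times N$ array can be ordered so that any run of $\nu$ consecutive cells splits at most $28\min\{\sqrt\nu,p\}$ lines.*

**Proof.** Divide the columns into blocks of between $p$ and $2p-1$ columns, and list the blocks one after another. In a block with $n$ columns, place cell $(j,k)$ at the point $\big((j-1)/p,(k-1)/n\big)\in[0,1)^2$. Order the cells recursively by quadrants, so that the cells of each half-open dyadic square are consecutive.

A run splits at most two blocks, and hence at most $5p$ lines. This suffices when $\nu>p^2/4$.

For $1\le\nu\le p^2/4$, choose an integer $h\ge0$ with $2\sqrt\nu\le p2^{-h}<4\sqrt\nu$. Each dyadic square of side $2^{-h}$ contains at least $\lfloor2\sqrt\nu\rfloor^2\ge\nu$ cells, so the run meets at most two such squares. Each square meets at most $\lceil4\sqrt\nu\rceil\le5\sqrt\nu$ rows and $\lceil8\sqrt\nu\rceil\le9\sqrt\nu$ columns. □

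**Theorem 4.2** (Existence of narrow layouts). *For $N\ge2p$, every connected undirected network has a layout of width $O(\sigma\log^3N)$ that does not depend on $\Omega$.*

**Proof.** Order the agents so that each member of $\mathcal L$ is an interval. In that order, give agent $i$ the next $\phi_i$ cells of the ordering in Lemma 4.2. The cells held by $S\in\mathcal L$ form a run. By (8), this run splits $s(S)\le56\hat c(S)$ lines.

We now match the array columns to the agents. Call the holder of a column's top cell its *home*, and let $\eta(S)$ count the columns with home in $S$. If $S$ holds exactly $g$ complete columns, both $\eta(S)$ and $\phi(S)/p$ lie in $[g,g+s(S)]$. Thus (8) gives

$$\big|\eta(S)-|S|\big|\le59\hat c(S).$$

Process the sets of $\mathcal L\cup\{\mathcal V\}$ in order of increasing size. At $S$, match as many unmatched agents of $S$ as possible to unmatched columns with home in $S$. Exactly $|\eta(S)-|S||$ of these agents and columns then remain unmatched. The final matching is perfect, and each $S\in\mathcal L$ separates at most $59\hat c(S)$ agents from the homes of their columns. Fill the column matched to agent $k$ with $\omega_1^k,\dots,\omega_p^k$. This defines $\pi$.

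The *terminal set* of row $j$ is its set of holders. The terminal set of column $k$ is its set of holders together with $k$. If $S\in\mathcal L$ splits a terminal set, then either its cells split that line, or it separates an agent from the home of its column. So $S$ splits at most $115\hat c(S)$ terminal sets.

List each terminal set in the agent order, and request a unit flow between consecutive members. An interval splits at most two requests of any terminal set that it splits, and none of the others. Hence at most $230\sigma c(S)$ requests are split by any $S\in\mathcal L$. By taking complements, the same holds for $\mathcal L_0$. Lemma 2.1 now gives a fractional routing with loads at most $230\alpha\sigma a_{ij}$.

Following [20], choose one simple path for each request independently, according to its flow. The load on a link is a sum of independent indicators. By the Chernoff bound, it reaches $R$ with probability at most $2^{-R}$ whenever $R$ is at least six times its mean. There are fewer than $N^2$ links, so some choice has all loads at most $1380\alpha\sigma a_{ij}+2\log N$.

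For each terminal set, take a spanning tree of the union of its paths, or a single node if the set is a singleton. These trees form the required layout. □

### 4.3. Lower bounds

Fix a family $\mathcal F$ and a set $I$ of $p$ agents, and let $O=U\setminus I$. We perturb the costs in $I$ and observe the allocations in $O$.

A *cross pair* is a pair $(i,j)$ with $i\in S_k\setminus I$ and $j\in I\setminus S_k$ for some $k$. Let $D$ be the number of cross pairs, and let $\mathcal X$ be the $D$-dimensional space of $O\times I$ matrices supported on them. Let $\Pi$ set all other entries to zero. Since $\Pi$ removes a block-diagonal part, $\|\Pi X\|\le2\|X\|$.

**Lemma 4.3** (Responses that must be produced). *For every family, some choice of $I$ gives $D\ge p|U|/4$. For every $I$, each $X\in\mathcal X$ with $\|X\|\le1/2$ equals $P_{O,I}$ for some $\Omega$ of full row rank.*

**Proof.** There are at least $|U|N/2$ pairs $(i,j)$ with $i\in S_k$ and $j\notin S_k$ for some $k$. For uniformly random $I$, each is a cross pair with probability $p(N-p)/(N(N-1))\ge p/(2N)$. This proves the first claim.

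For the second, list $I$ first and take $\Omega=[\mathbf I_p\ \ Y]$. Then

$$P_{\mathcal V\setminus I,\,I}=-Y^\top(\mathbf I+YY^\top)^{-1}.$$

Extend $X$ by zero rows, and write its singular value decomposition as $\sum_ls_lu_lv_l^\top$. Since $s_l\le1/2$, there are $t_l\in[0,1]$ with $t_l/(1+t_l^2)=s_l$. Take $Y=-\sum_lt_lv_lu_l^\top$. □

We now describe the responses that width $w$ can produce. Pad with zero signals so that each link carries exactly $wa_{ij}$ signals in each direction. Set $\theta^j=0$ for $j\notin I$, and linearize at $\theta=0$. Let $m$ collect the signals sent from one set of $\mathcal F$ to another, and let $e$ collect those that enter $U$ from outside. Treating each $S_k$ as one subsystem, the first-order variations satisfy

$$
m=Km+K'e+B\theta_I,\qquad x_O=Cm+C'e+E\theta_I,\qquad e=M\theta_I. \tag{10}
$$

Here $M$ is the response of the whole closed loop, and the other matrices describe the subsystems. For a protocol, all of them are Jacobians, and $K$ is nilpotent by causality. For a solver, they are proper rational transfer matrices. In that case $K(\infty)$ is nilpotent, because there are no algebraic loops, so $\mathbf I-K(s)$ is invertible for large $s$.

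An entry of $K,K',B,C,C'$ or $E$ can be nonzero only if its input and output belong to the same subsystem. In particular, $\Pi E=0$. With $\gamma_k=wc(S_k)$, subsystem $S_k$ contributes at most

$$\gamma_k^2+\gamma_k|S_k\cap I|+\gamma_k|S_k\setminus I|=\gamma_k(\gamma_k+|S_k|)$$

free entries to $K,K',B,C,C'$. The matrix $M$ has $pwc(U)$ entries. Therefore the linearized response $G$ from $\theta$ to $x$ satisfies

$$
\Pi G_{O,I}=\Psi:=\Pi\big[C(\mathbf I-K)^{-1}(K'M+B)+C'M\big], \tag{11}
$$

where $\Psi$ is a rational map over $\mathbb Q$ in at most $Q_w(\mathcal F)$ variables. The map $\Psi$ depends only on $\mathcal G,w,\mathcal F$ and $I$. The algorithm and $\Omega$ determine only the point at which it is evaluated.

**Theorem 4.3** (Lower bound for solvers). *If a generic $\Omega$ admits a solver of width $w$, then $Q_w(\mathcal F)\ge D$ for every family $\mathcal F$ and every $I$. Consequently, $Q_w(\mathcal F)\ge p|U|/4$ and $w\ge\sigma/4$.*

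**Proof.** Suppose that $Q_w(\mathcal F)<D$. The $D$ components of $\Psi$ are rational functions of fewer than $D$ variables, so they are algebraically dependent. Thus $R\circ\Psi=0$ for some nonzero polynomial $R$ over $\mathbb Q$. By (11), $R(\Pi G_{O,I}(s))=0$ for all large real $s$.

Let $J(t)=\partial x(t)/\partial\theta$ at $\theta=0$. This is the step response of the linearization. From (2) and (3), $\|J(t)-P\|\le\rho(t)$. Hence

$$G(s)=s\int_0^\infty e^{-st}J(t)\,dt$$

is analytic for $\operatorname{Re}s>0$ and tends to $P$ as $s\downarrow0$. Analytic continuation gives $R(\Pi P_{O,I})=0$.

However, $R(\Pi P_{O,I})$ is a rational function of $\Omega$ over $\mathbb Q$. It is not identically zero, because by Lemma 4.3 the matrices $\Pi P_{O,I}$ fill a ball in $\mathcal X$. It therefore cannot vanish at a generic $\Omega$. This contradiction proves the first claim.

Choosing $I$ as in Lemma 4.3 gives $Q_{4w}(\mathcal F)\ge4Q_w(\mathcal F)\ge p|U|$ for every family. So $\sigma\le4w$. □

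The next result shows that, apart from a logarithm, the obstruction survives both time multiplexing and approximation.

**Theorem 4.4** (Lower bound for approximate protocols). *Let $b=0$. If every $\Omega\in\mathbb R^{p\times N}$ of full row rank admits a protocol of width $w$ with error $1/12$, then $\sigma\le61w\log N$.*

**Proof.** Fix a family, choose $I$ with $D\ge p|U|/4$, and let $n=Q_w(\mathcal F)\ge2$. We claim that $D\le15n\log N$. We may assume that $n<D\le N^2$.

Since $K$ is nilpotent and has size at most $n$, we may replace $(\mathbf I-K)^{-1}$ in (11) by $\sum_{l<n}K^l$. Then $\Psi$ is a polynomial map of degree at most $n+2\le2n$. After adding dummy variables, it has exactly $n$ variables.

For each $X\in\mathcal X$ with $\|X\|\le1/2$, take $\Omega$ from Lemma 4.3. The Jacobian of its protocol satisfies $\|G-P\|\le1/12$. So there is a point $\zeta_X\in\mathbb R^n$ with

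$$\|\Psi(\zeta_X)-X\|\le1/6.$$

In particular, all entries of $\Psi(\zeta_X)$ lie in $(-1,1)$.

Consider the polynomials $\Psi_{ij}-l/(12N)$, where $(i,j)$ is a cross pair and $l$ is an integer with $|l|\le12N$. Their number is between $n$ and $25N^3$. By Lemma 2.2, they have at most $(2500N^3)^n$ sign patterns.

If $\zeta_X$ and $\zeta_{X'}$ have the same pattern, the entries of $\Psi(\zeta_X)$ and $\Psi(\zeta_{X'})$ differ by at most $1/(12N)$. These matrices then differ by at most $1/12$ in norm, and so $\|X-\Psi(\zeta_{X'})\|\le1/4$. Thus at most $(2500N^3)^n$ balls of radius $1/4$ cover the ball of radius $1/2$ in $\mathcal X$. Comparing volumes gives $2^D\le(2500N^3)^n$, which proves the claim.

It follows that $p|U|\le60(\log N)\,Q_w(\mathcal F)$ for every family. Hence $\sigma\le\lceil60w\log N\rceil\le61w\log N$. □

## 5. Examples

In this section all capacities are 1, $N\ge2p$, and $w^\star$ is the least width of a solver for a given generic $\Omega$.

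For the family of all singletons, $D=p(N-p)\ge pN/2$. If the maximum degree is $\Delta$, Theorem 4.3 gives $w\Delta(w\Delta+1)\ge p/2$. Therefore

$$
w^\star\ge\frac{\sqrt p}{2\Delta}. \tag{12}
$$

This also bounds memory. Suppose that each agent has at most $q$ states and that, as in [1] and (7), its outgoing signals depend only on its state and its own cost. Sending the state and $\theta^i$ instead gives a solver of width $q+1$. So $q+1\ge\sqrt p/(2\Delta)$.

**Proposition 5.1** (Planar grids). *On the $n_1\times n_2$ grid with $n_1\le n_2$,*

$$w^\star=\Theta\big(\sqrt p+p/n_1\big),$$

*with absolute constants. If $n_1\ge\sqrt p$, then for every $\Omega$ of full row rank, algorithm (7) can be implemented with width $3\lceil\sqrt p\rceil$ and at most $12\lceil\sqrt p\rceil$ states per agent.*

**Proof.** Draw the grid with vertical lines of $n_1$ agents, and let $r=\min\{n_1,\lceil\sqrt p\rceil\}$. Divide the demands into $r$ groups of size at most $\lceil p/r\rceil$. For a demand $j$ in group $g$, let $\mathcal R_j$ span the union of all horizontal and vertical grid lines whose index is congruent to $g$ modulo $r$. These $r$ unions are connected and edge-disjoint.

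Cut each vertical line into segments of between $r$ and $2r-1$ agents, and let $\mathcal T_k$ be the segment containing $k$. Every $\mathcal T_k$ meets every $\mathcal R_j$, so we can choose $\pi(j,k)$ in their intersection. A link lies in at most $\lceil p/r\rceil+2r$ trees, and an agent in at most $2\lceil p/r\rceil+2r$. Theorem 4.1 gives the upper bounds.

For the lower bound, (12) gives $w^\star\ge\sqrt p/8$. Next let $S$ consist of the first $\lfloor n_2/2\rfloor$ vertical lines, so that $c(S)=n_1$ and $2p/3\le|S|\le N/2$. With $\gamma=w^\star n_1$, Theorem 4.3 gives

$$p|S|/4\le\gamma(p+|S|+\gamma).$$

This fails if $\gamma\le p/12$. Hence $w^\star>p/(12n_1)$. □

For instance, with $p=10^4$ demands on a $200\times200$ grid, (7) uses at most 300 signals per link direction and 1,200 states per agent. The algorithm of [1] uses 10,000 signals and 30,001 states. On a path, in contrast, the order $p$ in [1] is optimal.

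**Proposition 5.2** (Networks of dimension at least two). *Suppose that the maximum degree is $\Delta$ and that, for some $h>0$, $c(S)\ge h\sqrt{\min\{|S|,p\}}$ whenever $|S|\le N/2$. Then*

$$\frac{\sqrt p}{2\Delta}\le w^\star\le O\big(\lceil\sqrt p/h\rceil\log^3N\big).$$

**Proof.** Let $w=\lceil\sqrt p/h\rceil$. If $|S_k|\le p$, then $(wc(S_k))^2\ge p|S_k|$. Otherwise $wc(S_k)\ge p$. In both cases the $k$th summand of (4) is at least $p|S_k|$, so $\sigma\le w$. Now apply Theorem 3.1(a) and (12). □

Proposition 5.2 includes bounded-degree expanders. The block $P_{S,\mathcal V\setminus S}$ has rank at most $\min\{|S|,p\}$, so the single-cut rank bound asks for no more than $wc(S)\ge\min\{|S|,p\}$. On an expander a constant width meets this requirement, which thus underestimates $w^\star$ by a factor of order at least $\sqrt p$.

**Remark 5.1** (Families of intermediate sets are needed). Take a cubic expander on $n$ nodes, and extend each node to a pendant path of $n$ agents. Then $N=n^2$, and we set $p=N/2$. Each set $S$ with $|S|\le N/2$ has cut size at least a constant times $|S|/n$. So neither the rank bound nor (12) asks for more than order $\sqrt p$. For the family of the $n$ paths, however, Theorem 4.3 gives $n^4/8\le3wn(n+3w)$. Thus $w^\star$ is at least a constant times $p^{3/4}$.

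## 6. Conclusions

For $N\ge2p$, with weights and demands known at design time, the quadratic cut index determines the communication needed for resource allocation on every connected undirected network, up to polylogarithmic factors. The upper bound is attained by a continuous-time algorithm that requires no gain condition and no special initialization. On sufficiently wide planar grids, it reduces both signals and states from order $p$ to the optimal order $\sqrt p$.

We have not bounded the exponential rate of (7) or the latency of the protocol. The lower bounds concern generic or worst-case weights, and structured matrices can need much less. It remains open whether the logarithmic factors can be removed, and what the corresponding index is for directed networks.
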